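# Stable Matchings and Linear Programming: A Midpoint Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Abeledo and Blum showed that, for strict preferences on a finite graph, any stable matching can be moved into the extended support of any fractional stable matching, and they derived from this a linear programming algorithm for the stable roommates problem. We give a short, self-contained proof of their theorem, without duality or complementary slackness, by applying one elementary lemma to the fractional stable matching and to its midpoint with the stable matching.

## 1. INTRODUCTION

A *stable matching problem* consists of finitely many agents, each of whom ranks its acceptable partners strictly and prefers all of them to staying single. A matching is *stable* if no two agents would both rather be together than keep what the matching gives them. Gale and Shapley [3] proved that a stable matching exists when the acceptable pairs form a bipartite graph, and that it may fail to exist in the general, or *roommates*, case. Irving [5] found a polynomial algorithm for the latter.

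The polyhedral study of these problems began with Vande Vate [13] and Rothblum [10] in the bipartite case. Roth, Rothblum, and Vande Vate [8] obtained structural results from linear programming duality, and Abeledo and Rothblum [2] carried that method over to arbitrary graphs. On this basis Abeledo and Blum [1] proved the following reduction theorem. A fractional stable matching determines, for each agent, the interval of its preference list between its worst and its best fractional partner. If each agent replaces its outcome in a given stable matching by the nearest point of its interval, the result is again a stable matching. They deduced that a problem with edge set $E$ can be solved with at most $2|E|+1$ linear programs.

The delicate point is that the agents' separate replacements fit together into a matching. The proof in [1] is a case analysis resting on three results imported from [2]:

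- all fractional stable matchings saturate the same vertices;
- the stability constraint of an edge used by one of them is tight for all of them;
- the best-partner and worst-partner mappings are inverse to each other.

The closest related results concern medians of stable matchings (see [4]). Teo and Sethuraman [12] treat these by a geometric rounding method, which also uses tightness of the stability constraints. Klaus and Klijn [6] give an elementary treatment for integral stable matchings, by first analyzing a graph associated with two such matchings.

In this paper we prove the reduction theorem in full without the first two of these results. We need only the third, together with the inequality behind it, and we prove both in a few lines. The step that is new, to our knowledge, is to apply it a second time, at the midpoint of the fractional and the integral matching. The matrix of the replacement mapping then becomes a signed sum of symmetric matrices, so the mapping is a matching. Stability follows from the familiar two-out-of-three argument for medians. In the last section we deduce the correctness of the algorithm of [1], with the same bound on the number of linear programs.

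General background on stable matchings can be found in the books [4] and [9].

## 2. PRELIMINARIES

### 2.1. *Matchings and Matrices*

Let $G=(V,E)$ be a finite simple graph. We write $N(v)$ for the set of neighbors of $v$ and put $N[v]\equiv N(v)\cup\{v\}$. A *matching* is a set of pairwise disjoint edges. We identify it with the mapping $\mu:V\to V$ that exchanges the two ends of each of its edges and fixes all other vertices. Its *incidence vector* in $\{0,1\}^E$ equals 1 exactly on its edges.

For a mapping $f:V\to V$, let $[f]$ be the $V\times V$ matrix whose row $v$ has a 1 in column $f(v)$ and zeros elsewhere. A mapping $f$ with $f(v)\in N[v]$ for all $v$ is a matching if and only if $[f]$ is symmetric. If $f$ and $g$ are mutually inverse permutations, then $[g]$ is the transpose of $[f]$, so $[f]+[g]$ is symmetric.

### 2.2. *Stability*

A *stable matching problem* $(G;P)$ assigns to each vertex $v$ a strict linear order $<_v$ on $N[v]$ whose least element is $v$. Larger elements are preferred. We write $\min_v$ and $\max_v$ for the minimum and maximum in this order. The middle term of a triple sorted by $<_v$, with repetitions kept, is denoted by $\operatorname{med}_v$.

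A matching $\mu$ is *stable* if every edge $\{u,v\}$ satisfies

$$\mu(u)\geqslant_u v\quad\text{or}\quad\mu(v)\geqslant_v u. \tag{1}$$

The problem $(G;P)$ is fixed from now on.

## 3. FRACTIONAL STABLE MATCHINGS

### 3.1. *Basic Definitions*

The polytope $\mathrm{FSM}(G;P)$ of *fractional stable matchings* consists of the vectors $x\in R^E$ satisfying

$$\sum_{u\in N(v)}x_{u,v}\leqslant 1\qquad (v\in V), \tag{2}$$

$$x_{u,v}\geqslant 0\qquad(\{u,v\}\in E), \tag{3}$$

$$\sum_{i\geqslant_u v}x_{u,i}+\sum_{j>_v u}x_{v,j}\geqslant 1\qquad(\{u,v\}\in E). \tag{4}$$

Here $x_{u,v}=x_{v,u}$ is the coordinate of the edge $\{u,v\}$, so (4) is unchanged when $u$ and $v$ are exchanged. The integral solutions of (2) and (3) are the incidence vectors of matchings, and for these (4) restates (1). Thus the integral points of $\mathrm{FSM}(G;P)$ are exactly the incidence vectors of stable matchings.

It is convenient to regard the slack in (2) as the weight that $v$ puts on staying single. For $x\in\mathrm{FSM}(G;P)$ we therefore set

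$$x_{v,v}\equiv 1-\sum_{u\in N(v)}x_{u,v},\qquad S_x(v)\equiv\{u\in N[v]:x_{v,u}>0\}.$$

The weights $x_{v,u}$, $u\in N[v]$, are nonnegative and sum to 1. Hence $S_x(v)$ is nonempty, and we may define the worst and best partners of $v$ by

$$\underline\sigma_x(v)\equiv\min\nolimits_v S_x(v),\qquad \overline\sigma_x(v)\equiv\max\nolimits_v S_x(v).$$

### 3.2. *Extreme Partners and Extended Supports*

The following lemma is our only tool. Part (a) is essentially the computation in [1, Lemma 3.10], and part (b) is due to Abeledo and Rothblum [2].

**LEMMA 3.1.** *Let $x\in\mathrm{FSM}(G;P)$.*

(a) *If $u$ and $v$ are adjacent, then $\underline\sigma_x(u)\geqslant_u v$ or $\overline\sigma_x(v)>_v u$.*

(b) *The mappings $\underline\sigma_x$ and $\overline\sigma_x$ are mutually inverse permutations of $V$.*

*Proof.* (a) If $\overline\sigma_x(v)\leqslant_v u$, the second sum in (4) vanishes. The first sum then carries the whole weight of $u$, so $\underline\sigma_x(u)\geqslant_u v$.

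(b) Let $v\in V$ and $u\equiv\overline\sigma_x(v)$. Since $x_{u,v}>0$, we have $\underline\sigma_x(u)\leqslant_u v$. The reverse inequality holds by (a) if $u\ne v$, and trivially if $u=v$. Thus $\underline\sigma_x\circ\overline\sigma_x$ is the identity, which suffices because $V$ is finite. ∎

If $v\in S_x(v)$, then $\underline\sigma_x$ fixes $v$, and hence so does its inverse $\overline\sigma_x$. Consequently

$$S_x(v)=\{v\}\quad\text{or}\quad S_x(v)\subseteq N(v). \tag{5}$$

Our mappings therefore coincide with those of [1], where the extremes are taken over $S_x(v)\cap N(v)$ and are set equal to $v$ when that set is empty.

Define the interval

$$I_x(v)\equiv\{u\in N[v]:\underline\sigma_x(v)\leqslant_v u\leqslant_v\overline\sigma_x(v)\}.$$

As in [1], the *extended support* of $x$ is

$$T(x)\equiv\{\{u,v\}\in E: u\in I_x(v)\text{ and }v\in I_x(u)\},$$

and $\mathrm{FSM}_{T(x)}(G;P)$ is the set of fractional stable matchings that vanish on $E\setminus T(x)$. Every edge on which $x$ is positive lies in $T(x)$, so this polytope contains $x$.

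### 3.3. *The Reduction Theorem*

We can now prove the theorem of Abeledo and Blum [1, Theorem 3.11]. Their mapping $\mu'$ sends $v$ to $\underline\sigma_x(v)$, $\mu(v)$, or $\overline\sigma_x(v)$ according as $\mu(v)$ lies below, in, or above $I_x(v)$. We write it as a median.

**THEOREM 3.2.** *Let $x\in\mathrm{FSM}(G;P)$, let $\mu$ be a stable matching, and put*

$$\mu'(v)\equiv\operatorname{med}_v\bigl(\underline\sigma_x(v),\,\mu(v),\,\overline\sigma_x(v)\bigr)\qquad(v\in V).$$

*Then $\mu'$ is a stable matching whose incidence vector belongs to $\mathrm{FSM}_{T(x)}(G;P)$.*

*Proof.* Let $z$ be the midpoint of $x$ and the incidence vector of $\mu$. Then $z\in\mathrm{FSM}(G;P)$ by convexity, and $S_z(v)=S_x(v)\cup\{\mu(v)\}$ for every $v$. Sorting the triple $(\underline\sigma_x(v),\mu(v),\overline\sigma_x(v))$ therefore gives $(\underline\sigma_z(v),\mu'(v),\overline\sigma_z(v))$. Comparing rows, we obtain

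$$[\underline\sigma_x]+[\mu]+[\overline\sigma_x]=[\underline\sigma_z]+[\mu']+[\overline\sigma_z]. \tag{6}$$

The matrix $[\mu]$ is symmetric, and by Lemma 3.1(b) so are $[\underline\sigma_x]+[\overline\sigma_x]$ and $[\underline\sigma_z]+[\overline\sigma_z]$. Hence $[\mu']$ is symmetric, and $\mu'$ is a matching. Its edges lie in $T(x)$, because $\mu'(v)\in I_x(v)$ for every $v$.

Now let $\{u,v\}\in E$. Condition (1) and two applications of Lemma 3.1(a) give

$$\begin{array}{rcl}
\underline\sigma_x(u)\geqslant_u v&\quad\text{or}\quad&\overline\sigma_x(v)\geqslant_v u,\\
\mu(u)\geqslant_u v&\text{or}&\mu(v)\geqslant_v u,\\
\overline\sigma_x(u)\geqslant_u v&\text{or}&\underline\sigma_x(v)\geqslant_v u.
\end{array}$$

One of the two columns contains at least two true inequalities, and the corresponding median satisfies the same inequality. So $\mu'(u)\geqslant_u v$ or $\mu'(v)\geqslant_v u$, and $\mu'$ is stable. ∎

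Identity (6) is analogous to a known bipartite identity, by which two stable matchings have the same sum as their join and meet; see, e.g., the proof of [7, Lemma 2.4]. There the identity relates objects already known to be matchings. Here it is what proves that $\mu'$ is one.

**COROLLARY 3.3.** *For every $x\in\mathrm{FSM}(G;P)$, the polytope $\mathrm{FSM}_{T(x)}(G;P)$ contains an integral point if and only if $(G;P)$ has a stable matching.*

## 4. THE ALGORITHM

In this section we derive the algorithmic result [1, Theorem 4.3], following the plan of that paper. We first show that a starting point exists. This fact is from [2], and the proof is the standard doubling argument. It uses the theorem of Gale and Shapley [3] that every stable matching problem on a bipartite graph has a stable matching.

**LEMMA 4.1.** *The polytope $\mathrm{FSM}(G;P)$ is nonempty.*

*Proof.* Replace each vertex $v$ by two copies $v',v''$, and each edge $\{u,v\}$ by the two edges $\{u',v''\}$ and $\{v',u''\}$. Each copy inherits the preferences of its original. Let $m$ be the incidence vector of a stable matching of this bipartite problem, and put $x_{u,v}\equiv\frac12(m_{u',v''}+m_{v',u''})$. Each of the constraints (2)–(4) for $x$ is the average of the two corresponding constraints for $m$. ∎

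Call an edge $\{u,v\}$ *eligible* for $x\in\mathrm{FSM}(G;P)$ if $0<x_{u,v}<1$ and its ends can be named so that $u=\underline\sigma_x(v)$. Every nonintegral $x$ has an eligible edge. Indeed, some $S_x(v)$ has at least two elements, and by (5) we may take $u=\underline\sigma_x(v)$.

**LEMMA 4.2.** *Let $\{u,v\}$ be eligible for $x\in\mathrm{FSM}(G;P)$. If $y\in\mathrm{FSM}_{T(x)}(G;P)$ and $y_{u,v}\in\{0,1\}$, then $T(y)$ is a proper subset of $T(x)$.*

*Proof.* Let $w$ be an end of an edge of $T(y)$. Then $S_y(w)\neq\{w\}$, so $S_y(w)\subseteq N(w)$ by (5). Since $y$ vanishes outside $T(x)$, we get $S_y(w)\subseteq I_x(w)$, and thus $I_y(w)\subseteq I_x(w)$. This proves $T(y)\subseteq T(x)$.

Suppose that $T(y)=T(x)$. Name the ends so that $u=\underline\sigma_x(v)$, and let $t\equiv\overline\sigma_x(v)$. As $x_{u,v}<1$, we have $t>_v u$. Both $\{u,v\}$ and $\{t,v\}$ lie in $T(x)=T(y)$, so the subinterval $I_y(v)$ of $I_x(v)$ contains $u$ and $t$, and hence has them as its endpoints. Then $y_{u,v}$ and $y_{t,v}$ are both positive, which gives $0<y_{u,v}<1$, a contradiction. ∎

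**THE ALGORITHM** (Abeledo and Blum [1]).

1. Find any $x\in\mathrm{FSM}(G;P)$.
2. While $x$ is not integral, choose any eligible edge $\{u,v\}$. Let $y^+$ maximize and $y^-$ minimize $y_{u,v}$ over $\mathrm{FSM}_{T(x)}(G;P)$.
   - If $y^+_{u,v}=1$, replace $x$ by $y^+$.
   - Otherwise, if $y^-_{u,v}=0$, replace $x$ by $y^-$.
   - Otherwise, report that there is no stable matching and stop.
3. Return $T(x)$.

**THEOREM 4.3.** *The algorithm performs at most $|E|$ iterations of step 2. It returns a stable matching if $(G;P)$ has one, and otherwise reports that there is none.*

*Proof.* Step 1 is possible by Lemma 4.1. The programs in step 2 have optimal solutions, since their feasible set is a polytope containing $x$. At the start of each iteration $T(x)$ is a nonempty subset of $E$, and by Lemma 4.2 it shrinks whenever $x$ is replaced. So there are at most $|E|$ iterations.

If step 3 is reached, then $x$ is the incidence vector of a stable matching $\mu$. In that case $I_x(v)=\{\mu(v)\}$ for all $v$, so $T(x)=\mu$. If instead the algorithm stops in step 2, then $0<y_{u,v}<1$ throughout $\mathrm{FSM}_{T(x)}(G;P)$. This polytope then has no integral point, and by Corollary 3.3 there is no stable matching. ∎

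At most $2|E|+1$ linear programs are solved in all. Each has $|E|$ variables, $O(|V|+|E|)$ constraints, and data in $\{0,\pm1\}$. Since rational linear programs can be solved in time polynomial in their encoding length [11], the algorithm runs in polynomial time.
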